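# THE APPROXIMABILITY OF OPTIMAL POLICIES IN WASSERSTEIN-ROBUST LINEAR-QUADRATIC CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider linear-quadratic control in which an adversary picks the conditional law of each disturbance from a Wasserstein ball, and we ask how close a polynomial-time policy can come to the optimal worst-case cost. For the Euclidean ground norm and a Gaussian reference law, the threshold is exactly π/2. Affine policies achieve this ratio, and no polynomial-time policy, whatever its architecture or training method, improves on it unless NP ⊆ P/poly. For the ℓ₁ ground norm on ℝᵏ and any reference law with finite variance, the threshold is Θ(log k) under the same hypothesis. It is attained by a new nonlinear policy, whereas all affine policies can lose a factor Ω(k/log k). The guarantees do not depend on the horizon, the state dimension or the radius. The lower bounds concern acting well, which can be much easier than computing the robust value.

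## 1 INTRODUCTION

Robust reinforcement learning trains expressive policies in the hope of approaching the optimal robust controller where dynamic programming is out of reach. A recent example is the actor–critic method of Anonymous (2026) for rectangular Wasserstein ambiguity. Its main continuous benchmark is a linear-quadratic (LQ) problem with a transport budget in each period, and the learned network turns out to be almost linear. That benchmark is outside the theory of that paper, and it raises two questions. How close to optimal can any efficient method come? Does nonlinearity help?

In control, Yang (2021) and Kim and Yang (2023) solve the penalized Wasserstein problem by a Riccati recursion, which bounds the cost of the budgeted problem from above. Affine policies are exactly optimal in several other models (Bertsimas et al., 2010; Taşkesen et al., 2025; Murthy and Padmanabhan, 2026). Their loss can be estimated instance by instance (Hadjiyiannis et al., 2011), and nonlinear feedback is known to help for peak-to-peak costs (Stoorvogel, 1995). Mannini and Rawlings (2026) study stagewise bounded disturbances under a range condition that our hard instances do not satisfy.

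In approximation algorithms, Nesterov (1998) showed that the maximum of a positive semidefinite form over a cube can be approximated within π/2.

The nearest earlier result is that of Briët et al. (2015), who proved that improving on Nesterov's constant is NP-hard. This makes the robust *value* hard to approximate. It says nothing about *policies*: in the resulting control problems the zero action is optimal. A policy need not know its own cost, and it may keep computing as the adversary reveals its moves.

Table 1: Best ratio to the optimal worst-case cost, over all LQ instances. The lower bounds in the last column assume NP ⊄ P/poly.

| Ambiguity set | Affine policies | Polynomial-time policies |
|---|---|---|
| Euclidean Wasserstein ball, Gaussian reference | π/2 | π/2 |
| ℓ₁ Wasserstein ball in ℝᵏ | Ω(k/log k) | Θ(log k) |
| All reweightings of N atoms (worst atoms) | Ω(N/log N) | Θ(log N) |

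**Our contributions.**

- **Tight hardness of acting.** We prove both lower bounds for polynomial-time policies (Theorem 3.1). The adversary uses a strategy that an unbounded controller can anticipate and an efficient one cannot.
- **An order-optimal nonlinear policy.** If the admissible means form a polytope with $n$ vertices, Algorithm 1 has ratio $O(\log n)$ (Theorem 3.3).
- **Nonlinearity is necessary.** Unconditionally, affine policies can be exponentially worse than Algorithm 1 (Theorem 3.4).

## 2 Problem formulation

Let $\mathcal T=\{0,\dots,T-1\}$, and let $|\cdot|$ be the Euclidean norm. An *instance* consists of $T$, an initial state, and the dynamics and cost

$$X_{t+1}=AX_t+Ba_t+\Xi w_t,\qquad \sum_{t\in\mathcal T}\big(X_t^\top QX_t+a_t^\top Ra_t\big)+X_T^\top PX_T .$$

Here $Q,P\succeq0$, $R\succ0$ and $w_t\in\mathbb R^k$. We take $\Xi$ injective, so past disturbances are observed.

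**Assumption 2.1. (Ambiguity set).** $\mathcal P$ is a nonempty set of laws on $\mathbb R^k$ with uniformly bounded second moments.

Let $M$ be the closed convex hull of the means of these laws, and let $h(y)=\max_{m\in M}\langle y,m\rangle$. The main example is a $W_q$ ball of radius $\varepsilon>0$, with $2\le q\le\infty$, around a law of finite variance. Then $M$ is the ball of radius $\varepsilon$, in the ground norm, around the reference mean.

**Definition 2.2. (Models and policies).** An *admissible model* is a filtered probability space on which $w_t$ is $\mathcal F_{t+1}$-measurable and has conditional law in $\mathcal P$ given $\mathcal F_t$. A *policy* chooses $a_t$ as a Borel function of $w_{<t}$ and an independent random seed. Its cost $J(\pi)$ is the supremum of the expected cost over admissible models. We write $V^\star=\inf_\pi J(\pi)$, and $V^{\rm aff}$ for the infimum over policies affine in $w_{<t}$.

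All policies that we construct are deterministic. Hence the results also hold when the adversary observes randomized actions.

**Definition 2.3. (Polynomial-time policies).** A *polynomial-time policy* is a possibly randomized algorithm that receives a rational instance, with $T$ in unary, and can read digits of $w_{<t}$. It returns $a_t$ in time polynomial in the instance size and $\log(2+|w_{<t}|)$, including any training. It has *ratio* $\varrho$ for $\mathcal P$ if $J(\pi)\le\varrho V^\star$ on every instance.

The total cost is $|Z|^2$ for a vector in a Euclidean space $H$ of the form

$$Z=b+Lw+Ga=b+\sum_tL_tw_t+\sum_tG_ta_t .$$

For $-1\le s<T$, let $H_s$ be the orthogonal complement of the ranges of the $G_t$ with $t>s$, and let $\Pi_s$ project onto $H_s$. These spaces increase to $H_{T-1}=H$. The range of $\Pi_sG_s$ is $H_s\ominus H_{s-1}$.

**Lemma 2.4. (Dual bound).** *Let $d$ be a square-integrable $H$-valued variable in an admissible model, with $\mathbb E[G_t^\top d\mid w_{<t}]=0$ for all $t$. Then*
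$$\mathbb E\langle d,b+Lw\rangle\le (V^\star\,\mathbb E|d|^2)^{1/2}.$$

*Proof.* A policy of finite cost has square-integrable actions, so $\mathbb E\langle d,Ga\rangle=0$. Apply Cauchy–Schwarz to $\mathbb E\langle d,Z\rangle$. □

## 3 Approximation thresholds

### 3.1 Limits of efficient policies

**Theorem 3.1. (Hardness of acting).** *Assume NP ⊄ P/poly, and fix $\mathcal P$.*

1. *If $M$ is a Euclidean ball of positive radius, no polynomial-time policy has ratio less than $\pi/2$.*
2. *If $M$ is an $\ell_1$ ball of positive radius, no polynomial-time policy has ratio less than $\lfloor\log_2k\rfloor/100$.*

The first statement already covers scalar disturbances in $[-1,1]$. The proof, in Appendix C, has three parts. A tree-shaped schedule forces the adversary to reveal its plan gradually. The best plan is encoded by the solutions of uniquely satisfiable formulas, which an efficient controller cannot predict. Finally, any plan that is truly unpredictable does no better than decoupled Gaussian noise.

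A causal version of Nesterov's rounding shows that the first constant is sharp (Appendix B.1).

**Proposition 3.2.** *For a Euclidean Wasserstein ball around a possibly degenerate Gaussian law, $V^{\rm aff}\le\frac\pi2V^\star$. For every $\eta>0$, a convex program of polynomial size gives an affine policy of ratio $\pi/2+\eta$.*

### 3.2 A nonlinear policy

Suppose $M=\operatorname{conv}\{m^1,\dots,m^n\}$ with $n\ge2$. Let $\bar m$ be the average of these points, and set

$$\ell=\lceil\log n\rceil,\qquad g^t(\delta)=\big(\langle\delta,L_t(m^i-\bar m)\rangle\big)_{i\le n},\qquad \rho=\max_{t,i}|\Pi_tL_t(m^i-\bar m)| .$$

The policy runs one *forecaster* for each future disturbance. A forecaster receives gains $g_0,g_1,\ldots\in\mathbb R^n$ and outputs probability vectors $\mu_0,\mu_1,\ldots$, with $\mu_0$ uniform. It tracks

$$\Psi(g_0,\dots,g_s)=\sqrt\ell\,\max_i\Big(\sum_{r\le s}g_{r,i}^2\Big)^{1/2}+\big(\text{sum of the $\ell$ largest of the }|g_r|_\infty\big).$$

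It keeps a budget $\Lambda$, initially $\Lambda_0=\rho^2/T$, a rate $\lambda=\ell/(10\Lambda)$, and a probability vector $\mu^*$, initially uniform. On receiving $g_s$ it performs two steps, with operations taken coordinatewise.

- It outputs $\mu_{s+1}\propto\mu^*e^{\lambda g_s}$.
- If $\Psi>\Lambda$, it sets $\Lambda\leftarrow2\Psi$ and resets $\mu^*$ to uniform. Otherwise, if $|g_s|_\infty\le\Lambda/\ell$, it multiplies $\mu^*$ by $e^{\lambda g_s-2\lambda^2g_s^2}$ and normalizes.

The second-order correction follows Cesa-Bianchi et al. (2007). Bounding regret by random-sign averages of the observed gains is an idea used by Foster et al. (2017).

**Algorithm 1** Control with self-consistent forecasts

For $s=0,\dots,T-1$:

1. Set $p^s_t=w_t$ for $t<s$, and $p^s_t=\sum_i\mu^t_{s,i}m^i$ for $t\ge s$, where $\mu^t_s$ is the output of forecaster $t$.
2. Play the certainty-equivalent action $a_s$, defined by
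$$e^s:=\Pi_s\Big(b+Lp^s+\sum_{r\le s}G_ra_r\Big)\in H_{s-1}.$$
3. Observe $w_s$. Let $p(\delta)$ be the vector $p^{s+1}$ that would result from giving $g^t(\delta)$ to each forecaster $t>s$. Starting from $0$, iterate $\delta\leftarrow\Pi_sL(p(\delta)-p^s)$. Let $\delta_s$ be the first iterate that this map moves by at most $\rho T^{-3/2}$.
4. Give $g^t(\delta_s)$ to each forecaster $t\ge s$.

If $\rho=0$, all gains vanish and the outputs stay uniform.

**Theorem 3.3. (Logarithmic ratio).** *Algorithm 1 runs in polynomial time and satisfies $J(\pi)\le C\log n\cdot V^\star$, with $C$ an absolute constant.*

The proof is in Appendix B.2. An exact identity expresses the cost through the regret of the forecasters. Randomizing the corrections $\delta_s$ then converts that regret into an adversary that is effective against every policy.

### 3.3 Affine policies

**Theorem 3.4. (Unconditional lower bounds).** *Fix $\mathcal P$. The supremum of $V^{\rm aff}/V^\star$ over instances is at least $\pi/2$ if $M$ is a Euclidean ball of positive radius. It is $\Omega(k/\log k)$ if $M$ is an $\ell_1$ ball of positive radius.*

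The proof is in Appendix C.5. Since an $\ell_1$ ball has $2k$ vertices, the first two rows of Table 1 follow.

## 4 A sample-supported example

The experiments of Anonymous (2026) let the adversary reweight $N$ equally likely atoms $\hat w^i$ within a Wasserstein budget. Theorem 3.3 gives ratio $O(\log N)$ in two regimes.

- If $\varepsilon^q\le N^{-1}\min_{i\ne j}|\hat w^i-\hat w^j|^q$, the budget cannot move more than the mass of one atom. Each vertex of $M$ spends the whole budget on one pair, so $n\le N^2$.
- If all reweightings are allowed, then $n\le N$.

In the second regime, the atoms $\pm e_1,\dots,\pm e_k$ make $M$ an $\ell_1$ ball. This gives the last row of Table 1.

## 5 Conclusion and Future Work

The ground norm decides whether efficient nonlinear policies improve the worst-case guarantee. With the Euclidean norm and a Gaussian reference they do not, unless NP ⊆ P/poly, although better nonlinear policies exist. With the $\ell_1$ norm they improve it exponentially.

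The hard instances have large state dimension and horizon, so they do not predict behavior on small benchmarks. We do not determine the exact Euclidean constant for non-Gaussian references. For sample-supported balls of intermediate radius, $M$ can have exponentially many vertices, and Theorem 3.3 is then weak.

## A Background results

Notation introduced in a subsection below is local to it unless referenced.

**Theorem A.1. (Smooth strong canonical PCPs; Paradise, 2021).** *There are constants $t_0,C_0$ and a polynomial-time map from 3-CNF formulas $\varphi$ to systems of Boolean constraints of arity $t_0$ with the following properties.*

- *If $\varphi$ is unsatisfiable, every assignment violates at least a fraction $1/C_0$ of the constraints.*
- *If $\varphi$ is uniquely satisfiable, the system has a solution $f^*$. For every assignment $f$, the number of constraints $c$ with $f|_c\ne f^*|_c$ is at most $C_0$ times the number that $f$ violates.*

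In the cited form, canonical proofs correspond bijectively to witnesses, and the rejection probability is at least proportional to the distance from them. Smoothness converts distance on variables into distance on constraints.

**Theorem A.2. (Valiant and Vazirani, 1986).** *If polynomial-size circuits distinguish uniquely satisfiable formulas from unsatisfiable ones, then NP ⊆ P/poly.*

**Theorem A.3. (Direct product; Goldreich et al., 2011).** *Fix $p\in\mathbb N$ and $\gamma,\eta>0$. Let $X$ be a random $\nu$-bit string. Suppose no circuit of size $s$ computes $F(X)$ with probability above $1-\gamma$. Then no circuit of size $s/\mathrm{poly}(\nu)$ computes $F$ on all of $p$ independent copies of $X$ with probability above $(1-\gamma)^p+\eta$.*

We also use two inequalities with an absolute constant $C$. For martingale differences $\xi_j\in\mathbb R^n$ with $n\ge2$, smoothness of the $\ell_r$ norm for $r\asymp\log n$ (Pinelis, 1994) gives

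$$\mathbb E\Big|\sum_j\xi_j\Big|_\infty^2\le C\log n\sum_j\mathbb E|\xi_j|_\infty^2. \tag{1}$$

For independent uniform signs $y_i$, the Berry–Esseen theorem (Briët et al., 2015, Theorem 4.2) gives

$$\mathbb E\Big|\sum_iy_ix_i\Big|\le\sqrt{2/\pi}\,|x|+C|x|_\infty. \tag{2}$$

## B Proofs of the upper bounds

### B.1 Proof of Proposition 3.2

Absorb the reference mean into $b$, so that the reference law is $N(0,\Sigma)$. Conditionally optimal couplings write any admissible model as $w_t=n_t+u_t$. Here $n_t\sim N(0,\Sigma)$ is independent of $(n_s,u_s)_{s<t}$, and $\mathbb E|u_t|^2\le\varepsilon^2$.

Let $\mathcal S$ be the set of second-moment matrices of $(1,n,u)$ for which each $n_t$ is centered, has covariance $\Sigma$ and is uncorrelated with $(n_s,u_s)_{s<t}$, and $\mathbb E|u_t|^2\le\varepsilon^2$. This set is compact and is defined by linear and semidefinite constraints. The expected cost of an affine policy is linear on $\mathcal S$ and convex in the policy. Let $v$ be the value of the convex program that minimizes its maximum over $\mathcal S$. It suffices to prove $v\le\frac\pi2V^\star$.

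By the minimax theorem, some element of $\mathcal S$ has optimal affine cost $v$. Realize it by jointly Gaussian $(n,u)$, and let $d$ be the vector $Z$ under the best affine policy. By the normal equations, $G_t^\top d$ is centered and independent of $w_{<t}$. With $y_t=\mathbb E[L_t^\top d\mid w_{\le t}]$,

$$v=\mathbb E|d|^2=\mathbb E\langle d,b+Lw\rangle\le|\langle\mathbb Ed,b\rangle|+\sum_t|\mathbb E\langle y_t,n_t\rangle|+\varepsilon\sum_t(\mathbb E|y_t|^2)^{1/2}. \tag{3}$$

Let $g$ be an independent standard Gaussian, and let $\sigma\in\{\pm1\}$ be the sign of $\langle\mathbb Ed,b\rangle$. Obtain $d'$ and $y_t'$ from $d$ and $y_t$ by multiplying their means by $\sigma|g|$ and keeping their centered parts. Obtain $n_t'\sim N(0,\Sigma)$ by adding fresh Gaussian noise to $\pm\mathbb E[n_t\mid w_{\le t}]$, using the sign of $\mathbb E\langle y_t,n_t\rangle$. Set $w_t'=n_t'+\varepsilon y_t'/|y_t'|$, with $0/0=0$.

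Let $\mathcal F_t$ be generated by $g$, $w_{<t}$ and the earlier fresh noise. Both $n'_t$ and $G_t^\top d'=G_t^\top d$ are independent of $\mathcal F_t$. So $w'$ is admissible, even for $q=\infty$, and Lemma 2.4 applies to $d'$. Moreover $\mathbb E|d'|^2=v$, and

$$\mathbb E\langle d',b+Lw'\rangle=\sqrt{2/\pi}\,|\langle\mathbb Ed,b\rangle|+\sum_t|\mathbb E\langle y_t,n_t\rangle|+\varepsilon\sum_t\mathbb E|y_t'| .$$

By symmetry, $|y_t'|$ is distributed as the norm of a centered Gaussian vector of second moment $\mathbb E|y_t|^2$. Diagonalizing and applying Jensen's inequality gives $\mathbb E|y_t'|\ge(\frac2\pi\mathbb E|y_t|^2)^{1/2}$. With (3), this yields $\sqrt{2/\pi}\,v\le(V^\star v)^{1/2}$. □

### B.2 Proof of Theorem 3.3

**Lemma B.1. (Regret).** *For every gain sequence and every $i$,*
$$\sum_s\big(g_{s,i}-\langle\mu_s,g_s\rangle\big)\le64\Psi+32\Lambda_0 .$$

*Proof.* Consider the rounds played with one budget $\Lambda$, excluding the round that triggers a reset. On them, $\sum_sg_{s,i}^2\le\Lambda^2/\ell$. Call a round *large* if $|g_s|_\infty>\Lambda/\ell$, and *small* otherwise. There are at most $\ell-1$ large rounds, and their total regret is at most $2\Lambda$.

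In a small round, $x_s=\lambda g_s$ satisfies $|x_s|_\infty\le1/10$. Since $e^{x-2x^2}\le1+x-x^2$ on that range, telescoping the logarithm of the total weight gives

$$\sum_{s\text{ small}}\big(x_{s,i}-\langle\mu^*_s,x_s\rangle\big)\le\log n+2\sum_{s\text{ small}}x_{s,i}^2-\sum_{s\text{ small}}\langle\mu_s^*,x_s^2\rangle, \tag{4}$$

where $\mu_s^*$ is the value of $\mu^*$ before round $s$.

If $s$ is small, then $\mu^*_{s+1}\ge\mu_{s+1}(1-2x_s^2)$ and $\mu_{s+1}\le e^{1/5}\mu_s^*$. Hence $|\mu^*_{s+1}-\mu_{s+1}|_1\le5\langle\mu^*_s,x_s^2\rangle$. So in a small round that follows a small round, the cost of replacing $\mu^*$ by $\mu$ is absorbed by the last sum in (4). There are at most $\ell$ other small rounds, and each adds at most $2\Lambda/\ell$ to the regret.

The total is at most $10\Lambda+\Lambda/5+4\Lambda\le15\Lambda$. A resetting round costs at most the next budget. Budgets at least double and never exceed $\max(\Lambda_0,2\Psi)$, which proves the bound. □

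**Lemma B.2. (Lower bounds on the optimum).**

1. *$|\Pi_{-1}(b+Lp)|^2\le V^\star$ for every $p\in M^T$.*
2. *$\sum_t\sup_{\gamma\in\mathcal P}\mathbb E_\gamma|\Pi_tL_t(w-\mathbb E_\gamma w)|^2\le V^\star$.*
3. *$\rho\le2\sqrt{V^\star}$. For deterministic $\delta_s\in H_s$ and $S^2=\sum_s|\delta_s|^2$,*
$$\sum_t\Psi\big(g^t(\delta_0),\dots,g^t(\delta_t)\big)\le9S\sqrt{\ell V^\star}.$$

*Proof.* Each part applies Lemma 2.4, using that $G_t^\top$ vanishes on $H_s$ for $s<t$.

For part 1, take $d=\Pi_{-1}(b+Lp)$ and independent $w_t$ whose means nearly maximize $\langle d,L_t\,\cdot\rangle$. For part 2, take independent $w_t$ and $d=\sum_t\Pi_tL_t(w_t-\mathbb Ew_t)$.

For part 3, let $\xi_s$ be independent, symmetric and finitely valued, with variance one. Take $d=\sum_s\xi_s\delta_s$ and $Y_t=L_t^\top\sum_{s\le t}\xi_s\delta_s$. Draw $w_t$ from a law whose mean nearly maximizes $\langle Y_t,\cdot\rangle$. The vector $G_t^\top d$ depends only on $\xi_{\ge t}$, so $\sum_t\mathbb Eh(Y_t)\le S\sqrt{V^\star}$. Since $Y_t$ is symmetric and $h(y)+h(-y)\ge\max_i|\langle y,m^i-\bar m\rangle|$,

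$$\sum_t\mathbb E\Big|\sum_{s\le t}\xi_s\,g^t(\delta_s)\Big|_\infty\le2S\sqrt{V^\star}. \tag{5}$$

Take the $\xi_s$ to be signs. A single nonzero $\delta_s$ gives the bound on $\rho$. By Khintchine's inequality, the first term of $\Psi$ is at most $\sqrt{2\ell}$ times the expectation in (5).

Next let $\xi_s=\pm\sqrt\ell$ with total probability $1/\ell$, and $0$ otherwise. Each of the $\ell$ largest gains is the only one of them selected with probability at least $1/(e\ell)$. On that event, Jensen's inequality over the other signs bounds the conditional expected norm below by $\sqrt\ell$ times the norm of that gain. So the second term of $\Psi$ is at most $e\sqrt\ell$ times the expectation in (5). Finally, $2(\sqrt2+e)<9$. □

*Proof of Theorem 3.3.* Put $p^T=w$ and $e^T=Z$. Step 2 gives

$$e^{s+1}-e^s=\Pi_sL(p^{s+1}-p^s),\qquad \Pi_sZ-e^s=\Pi_sL(w-p^s).$$

By step 3, $Z-e^s$ is within $\rho T^{-1/2}$ of $\sum_{r\ge s}\delta_r$. With $D=\sum_s\delta_s$ and $S^2=\sum_s|\delta_s|^2$, it follows that

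$$\frac{|D|^2+S^2}2=\sum_s\Big\langle\delta_s,\sum_{r\ge s}\delta_r\Big\rangle\le\rho S+\sum_t\sum_{s\le t}\langle\delta_s,L_t(w_t-p_t^s)\rangle .$$

In an admissible model, write $w_t=m_t+n_t$ with $m_t=\mathbb E[w_t\mid\mathcal F_t]\in M$. Lemmas B.1 and B.2(3) apply along each path. They bound the terms in $m_t-p_t^s$ by $576S\sqrt{\ell V^\star}+32\rho^2$.

The terms $\langle\delta_s,L_tn_t\rangle$ with $s<t$ are integrable, because the forecasts are bounded, and have mean zero. Those with $s=t$ sum to at most $SU$, where $U^2=\sum_t|\Pi_tL_tn_t|^2$. Using $Sx-S^2/2\le x^2/2$,

$$\mathbb E|D|^2\le64\rho^2+\mathbb E\big(576\sqrt{\ell V^\star}+\rho+U\big)^2 .$$

By Lemma B.2, $\mathbb EU^2\le V^\star$, $\rho^2\le4V^\star$ and $|e^0|^2\le V^\star$. Since $|Z|\le|e^0|+|D|+\rho$, we obtain $\mathbb E|Z|^2=O(\ell V^\star)$.

*Running time.* The map in step 3 is $\delta\mapsto c+\nabla\Phi(\delta)$ on $H_s$, for a constant vector $c$ and

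$$\Phi(\delta)=\sum_{t>s}\lambda_t^{-1}\log\big\langle\mu^{*,t},e^{\lambda_tg^t(\delta)}\big\rangle .$$

This function is convex and $T\rho$-Lipschitz. A step of length $\zeta$ therefore raises $\Phi(\delta)-|\delta-c|^2/2$ by at least $\zeta^2/2$. After the first step, the total possible increase is at most $2T^2\rho^2$. So the loop ends within $O(T^5)$ steps.

Polynomially many digits suffice. The cost bound uses the fixed-point equation only approximately, an evaluation error $\zeta'$ reduces the increase by at most $\zeta'^2/2$, and rounding the actions perturbs $Z$ linearly. □

## C Proofs of the lower bounds

### C.1 Forcing gradual revelation

Consider a $\kappa$-ary tree with $\bar\jmath$ levels of internal nodes. A leaf $\omega$ has ancestors $v_1(\omega),\dots,v_{\bar\jmath}(\omega)$, starting at the root. Each internal node $v$ carries a Euclidean space $E_v$. On $E=\bigoplus_vE_v$, set

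$$\|d\|^2=\mathbb E_\omega\sum_j|d_{v_j(\omega)}|^2,$$

with $\omega$ uniform. Each leaf has a finite probability space of *rows* $r$, with linear maps $C_{\omega,r}:\bigoplus_jE_{v_j(\omega)}\to\mathbb R^k$. Put $\mathcal N_\omega(z)=\mathbb E_rh(C_{\omega,r}z)$. These maps act on $E$ by restriction to the path.

**Lemma C.1.** *Given $\eta,K>0$, there is $\kappa$ such that the following holds for every $\bar\jmath$. Suppose that, for every leaf, $\mathbb E_r|C_{\omega,r}z|^2\le K^2|z|^2$ and*

$$\mathbb E\,\mathcal N_\omega(z)\le\beta(\mathbb E|z|^2)^{1/2}\quad\text{for all martingale difference sequences }z=(z_1,\dots,z_{\bar\jmath}). \tag{6}$$

*Then there is an instance with terminal cost $\|\Theta-a\|^2$, where $\Theta\in E$ is linear in $w$ and $a\in E$ is read from the actions, with three properties.*

1. *The leaves are visited in lexicographic order, and $a_v$ is chosen just before the first leaf below $v$.*
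2. *$\sqrt{V^\star}\le\beta+\eta$.*
3. *There is a polynomial-time map $\gamma$ from $\mathbb Q^k$ to a finite subset of $\mathcal P$ such that, for rational data and $\|d\|\le1$, drawing the disturbances of each row independently from $\gamma(C_{\omega,r}d)$ gives $\mathbb E\langle\Theta,d\rangle\ge\mathbb E_\omega\mathcal N_\omega(d)-\eta$.*

*For fixed $\eta,K,\bar\jmath$, the instance is computable in polynomial time from rational data.*

*Proof.* Give each row $n_0$ consecutive periods, and let $\bar w_{\omega,r}$ be their average disturbance. Define $\Theta(m)$ by

$$\langle\Theta(m),d\rangle=\mathbb E_{\omega,r}\langle m_{\omega,r},C_{\omega,r}d\rangle,$$

and put $\Theta=\Theta(\bar w)$. Then

$$\|\Theta(m)\|\le K(\mathbb E_{\omega,r}|m_{\omega,r}|^2)^{1/2}. \tag{7}$$

Actions lie in $E$, and $a_v$ is the $v$-component of the action at the prescribed time. The state stores all actions and disturbances in shift registers. Take $Q=0$, and let the action cost be a small multiple of the squared norm. This gives part 1. Part 3 holds because finitely many means approximate $h$ uniformly on the unit sphere.

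For part 2, first suppose each row reveals one point $m_{\omega,r}$ of a finite net of $M$. By the minimax theorem, the best worst-case value of $\|\Theta(m)-a\|^2$ equals $D^2=\mathbb E\|d\|^2$ for some law of $m$, where

$$d_v=\Theta(m)_v-\mathbb E[\Theta(m)_v\mid\mathcal G_v^-].$$

Here $\mathcal G_v^-$ and $\mathcal G_v^+$ denote the information just before and just after the subtree of $v$.

Fix a leaf and put $v_{\bar\jmath+1}=\omega$. Define

$$z_j=\mathbb E[d_{v_j}\mid\mathcal G^+_\omega],\qquad z_j'=\mathbb E[d_{v_j}\mid\mathcal G^-_{v_{j+1}}].$$

Then $D^2=\mathbb E\langle\Theta(m),d\rangle\le\mathbb E\,\mathbb E_\omega\mathcal N_\omega(z)$. The $z'_j$ are martingale differences, and $\mathbb E\,\mathbb E_\omega|z'|^2\le D^2$.

The quantity $\mathbb E|z_j-z_j'|^2$ is at most the mean squared increment of the martingale of $d_{v_j}$ across the child $v_{j+1}$. The increments across the $\kappa$ children are orthogonal. Hence $\mathbb E\,\mathbb E_\omega|z-z'|^2\le D^2/\kappa$. Since $\mathcal N_\omega$ is Lipschitz with constant $K\max_M|m|$, (6) gives

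$$D\le\beta+K\max_M|m|/\sqrt\kappa .$$

In the actual instance, round each $\bar w_{\omega,r}$ to the net and use this optimal predictor. In every admissible model, $\bar w_{\omega,r}$ is within $O(n_0^{-1/2})$ of $M$ in $L^2$. By (7), the added error is small for a fine net and large $n_0$. The predictions may be taken in the convex hulls of the possible targets, so the action cost can also be made small. □

### C.2 Hidden vectors

The use of a linear space of consistent local assignments comes from Guruswami et al. (2012) and Briët et al. (2015). Their soundness analysis concerns unsatisfiable instances. We need one for satisfiable instances.

For a uniquely satisfiable $\varphi$, let $E_\varphi$ be the space of real arrays $u(c,y)$, indexed by the constraints $c$ of Theorem A.1 and patterns $y\in\{0,1\}^{t_0}$, such that:

- $u(c,y)=0$ unless $y$ satisfies $c$;
- the *mass* $\sum_yu(c,y)$ does not depend on $c$;
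- for each variable, the marginal of $u(c,\cdot)$ is the same for all $c$ containing it.

Elements of $E_{\varphi_1}\otimes\dots\otimes E_{\varphi_n}$ are arrays $z(c,y)$ indexed by tuples. We use the norm $|z|^2=\mathbb E_c|z(c)|^2$, where $c$ is uniform and $z(c)=z(c,\cdot)$. Let $y^*(c)$ be the tuple of true patterns, and call $y_i$ *wrong* if $y_i\neq y_i^*(c)$. The array $z^*(c,y)=\mathbf 1\{y=y^*(c)\}$ is a unit vector in this space.

**Lemma C.2.** *For every $\eta>0$ there is $D(\eta)$ such that, for all $n$, all uniquely satisfiable $\varphi_1,\dots,\varphi_n$ and all $z$,*

$$\mathbb E_c\max\{|z(c,y)|:\ y\text{ has more than }\eta n+D(\eta)\text{ wrong coordinates}\}\le\eta|z| .$$

*Proof.* Let $|z|=1$. Set $\theta=\eta/4$, $\theta'=2^{-t_0}\theta/8$ and $B_1=4/\eta$, and let $B_2\ge B_1$. Call an entry *heavy* if its absolute value is at least $\theta$.

First take $u\in E_\varphi$. Call $c$ *split* if two entries of $u(c,\cdot)$ have absolute value at least $\theta'$. If $c$ is not split, the entries other than the largest have total absolute value below $\theta/8$. There are two cases.

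- If the mass is below $\theta/2$ in absolute value, an unsplit $c$ has no heavy entry.
- Otherwise call $u$ *massive*, and give each variable the bit with the larger absolute marginal. On every unsplit $c$, this assignment agrees with the largest entry, and hence satisfies $c$.

For massive $u$, Theorem A.1 therefore gives

$$\Pr_c(c\text{ is unsplit and has a heavy wrong pattern})\le C_0\Pr_c(c\text{ is split}). \tag{8}$$

Return to $z$. Let $I(c)$ be the set of coordinates at which some heavy $y$ is wrong. Let $s_i(c)$ count the pairs of tuples that differ only in coordinate $i$ and both have $|z(c,y)|\ge\theta'$. If $|z(c)|\le B_2$, then $\sum_is_i(c)\le(B_2/\theta')^4$.

Fix $i$ and $c_{-i}$. Each $y_{-i}$ defines a slice in $E_{\varphi_i}$. If $|z(c)|\le B_1$ for some $c_i$, at most $B_3=(2^{t_0+1}B_1/\theta)^2$ slices are massive. Summing (8) over these slices and averaging over $c_{-i}$,

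$$\Pr\big(|z(c)|\le B_1,\ i\in I(c)\big)\le(1+C_0)\,\mathbb E\big[s_i(c)\mathbf 1\{|z(c)|\le B_2\}\big]+C_0B_3/B_2^2 .$$

Sum over $i$ and apply Markov's inequality:

$$\Pr\big(|z(c)|\le B_1,\ |I(c)|>\eta n+D\big)\le\frac{(1+C_0)(B_2/\theta')^4}{D}+\frac{C_0B_3}{\eta B_2^2}.$$

Choose $B_2$, and then $D$, to make this at most $\eta/(2B_1)$. Since $\mathbb E[|z(c)|\mathbf 1\{|z(c)|>B_1\}]\le1/B_1$, the expectation in the lemma is at most $\theta+1/B_1+\eta/2=\eta$. □

**Lemma C.3.** *Assume NP ⊄ P/poly. For every $\eta>0$ there is $p$ with the following property. For every $s\in\mathbb N$, there are arbitrarily large $\nu$ and a law on uniquely satisfiable formulas of length $\nu$ such that no circuit of size $\nu^s$, given $p$ independent formulas and a uniform constraint of each, finds all $p$ true patterns with probability above $\eta^2/2$.*

*Proof.* Let $\gamma=1/(8t_0C_0)$. Suppose that, for some $s$, all large $\nu$ and every law, some circuit of size $\nu^s$ finds one true pattern with probability above $1-\gamma$.

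With probability at least one half over the formula, that circuit errs on at most a fraction $2\gamma$ of the constraints. Give each variable the majority of its predicted values. The resulting assignment violates at most a fraction $4t_0\gamma<1/C_0$ of the constraints, which certifies satisfiability.

Apply this repeatedly to the uniform law on the uniquely satisfiable formulas not yet certified. After $\nu+1$ rounds all are certified, contradicting Theorem A.2. So one pattern is hard to find with probability above $1-\gamma$. Theorem A.3, with $(1-\gamma)^p\le\eta^2/4$, completes the proof. □

### C.3 The reduction

A *gadget* consists of positive rational weights $\varpi_1,\dots,\varpi_{\bar b}$ summing to one, and smooth bounded maps $F_b:\mathbb R^{b-1}\to\mathbb R^k$ with bounded derivatives. For independent standard Gaussians $g_b$, let

$$\alpha=\mathbb E\,h\Big(\sum_bF_b(g_{<b})\,g_b\Big).$$

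Let $\beta>0$ be such that, for every finite family of real numbers $x_y$,

$$\mathbb E\,h\Big(\sum_yx_y\Phi_y\xi_y'\Big)\le\beta\Big(\sum_y\varpi_{b(y)}x_y^2\Big)^{1/2}. \tag{9}$$

Here each $\Phi_y$ has the law of $F_{b(y)}(g_{<b(y)})$, with arbitrary dependence among them. The $\xi'_y$ are independent standard Gaussians, independent of the $\Phi_y$.

**Proposition C.4.** *If NP ⊄ P/poly and $\alpha>0$, every polynomial-time policy has ratio at least $(\alpha/\beta)^2$.*

*Proof.* Suppose a policy has ratio $\varrho$. Fix $\eta\in(0,1)$ and take $p$ from Lemma C.3. The constants $C$ and $K$ below depend only on the gadget and $\mathcal P$.

*Step 1: construction.* Divide $\bar\jmath=N\bar b$ levels into $\bar b$ consecutive blocks of length $N$, and let $b(j)$ be the block of level $j$. Attach $p$ uniquely satisfiable formulas to every internal node. For $v$ at level $j$, let $E_v$ be the tensor product of the spaces of the $pj$ formulas from the root to $v$. Multiply its squared norm by $\varpi_{b(j)}$.

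The pattern tuples form a second tree, the *label tree*. Its nodes at level $j$ are tuples $y$ of $pj$ patterns, and $y|j$ denotes a prefix. Attach independent standard Gaussians $\xi_y$ to its nodes. For $y$ at a level in block $b$, set

$$g_{b'}(y)=N^{-1/2}\sum_{j:\,b(j)=b'}\xi_{y|j}\quad(b'<b),\qquad \Phi_y=F_b(g_{<b}(y)).$$

For a real function $x$ on the label tree, put $X(x)=\sum_yx_y\Phi_y\xi_y$.

A row of a leaf is a pair $(c,\xi)$, where $c$ selects a uniform constraint of every formula on the path. Its map is $z\mapsto X(x)$, with $x_y=z_j(c,y)$ for $y$ at level $j$. The terms of $X(x)$ are orthogonal, so the second-moment condition of Lemma C.1 holds with $K$ independent of $N$ and $p$. We discretize $\xi$ in Step 3.

*Step 2: decoupling.* Let

$$\Delta(x)=N^{-1/2}\max_{b,y}\Big|\sum_{j:\,b(j)=b}x_{y|j}\Big|,$$

with $y$ ranging over the last level. We claim that

$$\mathbb E\,h(X(x))\le\beta\Big(\sum_y\varpi_{b(y)}x_y^2\Big)^{1/2}+C\big(|x|\,\Delta(x)\big)^{1/2}. \tag{10}$$

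Let $\xi'$ be an independent copy of $\xi$. Put $\xi^\theta=\xi\cos\theta+\xi'\sin\theta$ and $X_\theta=\sum_yx_y\Phi_y\xi_y^\theta$, with $\Phi_y$ still evaluated at $\xi$. Mollify $h$ to a function $\psi$ with $|\psi-h|\le C\tau$ and $|\nabla^2\psi|\le C/\tau$.

The Gaussian vector $\dot\xi^\theta=d\xi^\theta/d\theta$ is independent of $\xi^\theta$, and $\xi=\xi^\theta\cos\theta-\dot\xi^\theta\sin\theta$. Also, $\Phi_y$ does not depend on $\xi_y$. Integration by parts in $\dot\xi^\theta$ gives

$$\frac d{d\theta}\mathbb E\psi(X_\theta)=-\sin\theta\;\mathbb E\Big\langle\nabla^2\psi(X_\theta),\sum_yx_y\xi^\theta_yU_y\Big\rangle,\qquad U_y=\sum_{y'}x_{y'}\,\Phi_{y'}\otimes\frac{\partial\Phi_y}{\partial\xi_{y'}} .$$

Only ancestors $y'$ of $y$ in earlier blocks contribute to $U_y$. Within one block, both $\Phi_{y'}$ and the derivative are the same for all ancestors, and the derivative carries a factor $N^{-1/2}$. Hence $|U_y|\le C\Delta(x)$.

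Since $U_y$ depends only on proper ancestors, the terms $\xi_y^\theta U_y$ are orthogonal. The derivative is therefore at most $C|x|\Delta(x)/\tau$ in absolute value. Integrate over $[0,\pi/2]$, apply (9) to $X_{\pi/2}$, and optimize $\tau$. This proves (10).

*Step 3: the optimal cost is small.* Let $z$ be a martingale difference sequence along a path, with $\mathbb E|z|^2=1$. For $\eta'>0$, put $W=\eta'p\bar\jmath+D(\eta')$. By Lemma C.2 and Cauchy–Schwarz, labels with more than $W$ wrong coordinates contribute at most $C\eta'$ to $\mathbb E\,\mathbb E_c\Delta$.

For the other labels, fix $c$. Every label above the last level has one *true child*, obtained by appending the $p$ true patterns. Following true children partitions the labels of each block into deterministic chains. Along a chain, the values $x_y$ are martingale differences. Let $S_\chi$ be the largest absolute partial sum along the chain $\chi$. By Doob's inequality, $\mathbb E\sum_\chi S_\chi^2\le4\mathbb E|x|^2$.

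On any branch, the labels of a block with at most $W$ wrong coordinates form at most $W+1$ initial segments of distinct chains. Their sum is at most $((W+1)\sum_\chi S_\chi^2)^{1/2}$ in absolute value. Consequently,

$$\mathbb E\,\mathbb E_c\Delta\le C\eta'+C\Big(\eta'p\bar b+\frac{D(\eta')+1}N\Big)^{1/2}.$$

Choose $\eta'$ small and then $N$ large. By (10) and Cauchy–Schwarz, (6) holds with $\beta+\eta$.

The label tree now has constant size. Replace the law of $(\Phi_y\xi_y)_y$ by a finitely supported rational law, close enough in $L^2$ that $\mathcal N_\omega(z)$ changes by at most $\eta|z|$ and $K$ by at most one. Lemma C.1 gives an instance, computable in polynomial time from the formulas, with

$$\sqrt{V^\star}\le\beta+3\eta .$$

*Step 4: an efficient policy pays more.* Put $d_v=z_v^*/\sqrt N$. Then $\|d\|=1$. Before discretization, each row map sends $d$ to a variable distributed as $\sum_bF_b(g_{<b})g_b$. Hence $\mathcal N_\omega(d)\ge\alpha-\eta$.

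Draw all formulas independently from the law of Lemma C.3, with $s$ large compared with the running-time exponents of the construction and the policy. Use the model of Lemma C.1(3). Averaging over formulas, disturbances and seeds,

$$\mathbb E\langle\Theta,d\rangle\ge\alpha-2\eta,\qquad\mathbb E\|\Theta-a\|^2\le\varrho(\beta+3\eta)^2 . \tag{11}$$

By (7), $(\mathbb E\|a\|^2)^{1/2}\le K'$ for a constant $K'$ independent of $\eta$.

Fix a node $v$. The disturbances preceding $a_v$ can be generated without the solutions of the formulas attached to $v$, since $v$ is an ancestor of no earlier leaf. Consider the following predictor, whose input is these $p$ formulas and one constraint of each. It builds the instance and runs the policy until $a_v$ is chosen. It completes $c$ at random, samples $y$ with probability proportional to $a_v(c,y)^2$, and returns the last $p$ patterns.

The other formulas, their solutions and all random choices can be fixed as advice, as in the argument of Krajíček et al. (1991). This includes the needed digits of one draw per period from each of the finitely many laws in use. Draws larger than $2^\nu$ and sampling errors have negligible probability. By Lemma C.3, the predictor succeeds with probability at most $\eta^2$ for large $\nu$. Cauchy–Schwarz gives

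$$\big(\mathbb E\,a_v(c,y^*(c))\big)^2\le\mathbb E\frac{a_v(c,y^*(c))^2}{|a_v(c)|^2}\cdot\mathbb E|a_v(c)|^2\le\eta^2\,\mathbb E|a_v(c)|^2 .$$

Summing over $v$ yields $\mathbb E\langle a,d\rangle\le\eta K'$. With (11),

$$\sqrt\varrho\,(\beta+3\eta)\ge\alpha-2\eta-\eta K' .$$

Let $\eta\to0$. □

### C.4 Proof of Theorem 3.1

The variables defining $\alpha$ and $\beta$ are centered, so the center of $M$ is irrelevant. The radius cancels in $\alpha/\beta$, so we take it to be one.

*Euclidean ball.* Take every $F_b$ along the first axis, and treat it as a scalar. The sign of a Brownian motion at time one is an Itô integral. Approximate its integrand by smooth bounded functions of the earlier increments on a uniform grid. This gives $\alpha$ arbitrarily close to one, with $\sum_b\mathbb EF_b^2<1$ after a slight rescaling.

Choose $\varpi_b>\mathbb EF_b^2$. The sum in (9) is Gaussian given the $\Phi_y$, so $\beta=\sqrt{2/\pi}$ is valid by Jensen's inequality. Proposition C.4 gives the bound $\pi/2$.

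*$\ell_1$ ball.* Here $h=|\cdot|_\infty$, and we may assume $k\ge2$. We use binary search on thresholds, as in Littlestone (1988). Let $\bar b=\lfloor\log_2k\rfloor$, and index $2^{\bar b}$ coordinates by $\{\pm1\}^{\bar b}$ in lexicographic order. The other coordinates are zero throughout.

Let $F_b^0(g_{<b})$ be the step vector equal to $+1$ from the index $(\operatorname{sgn}g_1,\dots,\operatorname{sgn}g_{b-1},+1,-1,\dots,-1)$ onward, and to $-1$ before it. At the index $\operatorname{sgn}g$, the vector $\sum_bF_b^0g_b$ equals $\sum_b|g_b|$. Let $F_b$ be a fine mollification of $F_b^0/\sqrt{\bar b}$, and let $\varpi_b=1/\bar b$. Then $\alpha\ge\sqrt{\bar b}/2$.

Each $\sqrt{\bar b}\,\Phi_y$ is a convex combination of step vectors. By conditioning and convexity, it suffices to check (9) for fixed step vectors. Sort them by threshold. Each coordinate of their weighted sum is then twice a partial sum of the $x_y\xi'_y$, minus the total. By Doob's inequality the expected maximum is at most $5|x|$. Thus $\beta=5$ is valid, and $(\alpha/\beta)^2\ge\bar b/100$. □

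### C.5 Proof of Theorem 3.4

Let $n=2^s\ge4$, and index the $\bar\jmath=n-1$ levels by the nonzero $j\in\mathbb F_2^s$. Let $\mathbb G$ be a product of copies of $\mathbb F_2^s$,  one for each internal node. Let $A_v\subset\mathbb G$ be the set of elements whose $v$-component is zero and whose other components are nonzero. These sets are disjoint and omit zero. Put $E_v=\mathbb R^{A_v}$, with $|z|^2=n^{-1}\mathbb E_{S\in A_v}z(S)^2$.

For a leaf $\omega$, choose $\phi$ uniformly among the linear maps $\mathbb F_2^s\to\mathbb G$ with $\phi(j)\in A_{v_j(\omega)}$ for all $j\neq0$. Such maps exist: give component $v_j$ the kernel $\{0,j\}$, and make the other components invertible. By invariance under componentwise invertible maps, $\phi(j)$ is uniform on $A_{v_j}$. Define

$$\hat z_i=\frac1n\sum_{j\ne0}(-1)^{i\cdot j}z_j(\phi(j)),\qquad i\in\mathbb F_2^s .$$

Parseval's identity gives $\mathbb E_\phi|\hat z|^2=|z|^2$. For martingale differences, (1) gives $\mathbb E|\hat z|_\infty^2\le C\frac{\log n}n\,\mathbb E|z|^2$.

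All random vectors at which we evaluate $\mathcal N_\omega$ have mean zero. We may therefore again take $M$ centered, with radius one.

- For the $\ell_1$ ball, take $n=2^{\lfloor\log_2k\rfloor}$, rows $\phi$, and maps $z\mapsto\hat z$. Then (6) holds with $\beta=O(\sqrt{\log k/k})$.
- For the Euclidean ball, take rows $(\phi,y)$ with $y$ uniform in $\{\pm1\}^n$, and maps $z\mapsto\langle y,\hat z\rangle e_1$. By (2), $\beta=\sqrt{2/\pi}+o(1)$ as $n\to\infty$.

In both cases $K=1$, and Lemma C.1 gives $\sqrt{V^\star}\le\beta+\eta$.

Now draw $x\in\mathbb G$ uniformly and set $d_v(S)=(-1)^{S\cdot x}$, so that $\|d\|\le1$. Then $\hat d_i=\mathbf 1\{i=\phi^\top x\}-1/n$. In both cases $\mathbb E\,\mathcal N_\omega(d)=1-1/n$.

Use the model of Lemma C.1(3). The mean disturbance in a row depends on $x$ only through $\phi^\top x$. It is therefore a linear combination of the constant function and the characters $(-1)^{\phi(j)\cdot x}$.

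In rows preceding $v$, no $\phi(j)$ lies in $A_v$. For an affine policy, $\mathbb E[a_v\mid x]$ is thus a combination of characters indexed outside $A_v$. Orthogonality of characters gives $\mathbb E\langle a,d\rangle=0$, and hence

$$\sqrt{V^{\rm aff}}\ge1-1/n-\eta .$$

Let $\eta\to0$, and in the Euclidean case let $n\to\infty$. □
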